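# The Price of Stale Predictions in Unknown-Game Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—In unknown-game bandits, agents play a general-sum game for $T$ rounds, and each sees only the reward of its own action. Huang and Pan proved an $\tilde O(T^{1/4})$ swap-regret bound in self-play for OFTRL-LogBar-Bandit, which predicts each action's reward by its last observation. The full-information version of this algorithm has swap regret $O(\ln T)$. We ask whether old predictions really cause this gap, and show that they account for the whole exponent. For every learning rate $\eta\le 1/16$, some game with three agents and two actions each forces regret $\Omega(T^{1/4}+\eta\sqrt T/\ln^2T)$. The best worst-case rate of the algorithm is therefore $\tilde\Theta(T^{1/4})$, and a constant learning rate can lose the speed-up entirely. The $T^{1/4}$ lower bound extends to averaging and extrapolating predictors and to all smooth symmetric regularizers that contain a log barrier.

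## I. INTRODUCTION

A bandit learner observes an action only when it plays it. Its knowledge of a rarely played action is therefore old. In network selection, for example, a client that prefers WiFi may know the LTE rate only from a visit long ago.

This matters for optimistic algorithms, which converge quickly by predicting the next reward vector. With full information, optimistic follow-the-regularized-leader (OFTRL) with a log barrier, placed inside the reduction of [4], has $O(\ln T)$ swap regret in self-play [2]. Huang and Pan [1] adapted it to bandit feedback, using the last-observed-reward predictor of Wei and Luo [3]. They proved a bound of $\tilde O(T^{1/4})$.

One might expect this exponent to be an artifact of the analysis. The first bound for optimistic Hedge was also $T^{1/4}$ [5], and the same algorithm turned out to have polylogarithmic regret with a larger learning rate [7], [8]. Moreover, the feedback in [1] is free of noise. This raises a question about the predictor itself: **can agents lose a polynomial amount of reward merely because their exact observations are out of date?**

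We show that they can.

- OFTRL-LogBar-Bandit has worst-case swap regret $\Omega(T^{1/4})$ for every learning rate allowed in [1]. This matches the upper bound within a factor $O(\ln^{3/4}T)$.
- The same bound holds for a broad class of predictors and regularizers, with or without the swap-regret reduction.
- The regret of OFTRL-LogBar-Bandit is also $\Omega(\eta\sqrt T/\ln^2T)$. Thus the tuning of [1] is the only one that attains the best rate, up to logarithmic factors.

In the hard game, two agents circle slowly around an equilibrium and complete $\Theta(\sqrt T)$ turns. Their motion shifts both rewards of a third agent equally. It does not change that agent's incentives, but it makes the prediction for a dominated action wrong. Importance weighting turns this error into variance, which forces the agent to keep returning to the dominated action.

## II. RELATED WORKS

**Fast Convergence in Games:** With full information, external regret in self-play has been reduced from $O(T^{1/4})$ [5] to polylogarithmic [7], [8] and then to a constant [9]. Logarithmic swap regret is due to [2]. With bandit feedback, [3] obtained the exponent $1/4$ for the sum of external regrets in zero-sum games, and [1] obtained it for swap regret in general games. These two papers are the closest to ours. We know of no earlier polynomial lower bound for their algorithms in self-play that holds across learning rates.

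**Path-Length Bounds:** The analyses of [1], [3] control regret by the first-order path length of the rewards. Bubeck et al. [10] sharpened such bounds with a method that uses the latest observation for all actions and biases its sampling. Zhang [11] recently obtained second-order path-length bounds against oblivious sequences. Sec. V-B shows that the algorithms studied here have no such guarantee.

**Lower Bounds for Given Dynamics:** The cycling of regularized learning in zero-sum games is well known [12]. Chen and Peng [6] used matching pennies to bound the regret of non-optimistic Hedge from below. An observer driven by other agents appears in the full-information lower bounds of [13]. We use these ideas in the design of the game. The new part is the analysis of the observer, which uses a covariance argument in the style of the Cramér–Rao bound and a classical ruin estimate.

## III. PROBLEM FORMULATION

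We use the model of [1]. Agent $n$ has a reward function $u_n$ from joint actions to $[0,1]$. In round $t$ it draws $a_n^t$ from a mixed strategy, using private randomness. It then observes $u_n^t(a_n^t)$, where $u_n^t(a)$ is the expected reward of $a$ against the other agents' current mixed strategies. Its swap regret is

$$R_n^{\rm swa}(T)=\max_{F:\mathcal A_n\to\mathcal A_n}\mathbf E\sum_{t=1}^T\big(u_n^t(F(a_n^t))-u_n^t(a_n^t)\big).$$

All our agents have $\mathcal A_n=\{0,1\}$. We drop the index $n$ when one agent is fixed, and write $p^t\in(0,1)$ for its probability of action $1$. Given a predictor $m^t$ determined by the past, the reward estimator of [1], [3] is

$$\hat u^t(a)=m^t(a)+\frac{(u^t(a)-m^t(a))\,\mathbf 1[a^t=a]}{\Pr(a^t=a\mid\text{past})}.\tag{1}$$

**Definition III.1** (Stale Predictor). Let $k\ge1$, and let $P(a)$ be the total number of plays of $a$. A predictor is *$k$-stale* if $m^1=0$, each $m^t(a)$ lies between $0$ and the largest reward observed so far, and, for both actions,

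$$\sum_{t<T}|m^{t+1}(a)-m^t(a)|\le k\,(1+P(a)).$$

The last observed reward is $1$-stale. So is any average of an action's past rewards that is refreshed when the action is played. Extrapolating those rewards by a polynomial of degree $j$ in time, clipped to their range, is $(j+1)$-stale.

Let $d^t,\mu^t,\hat d^t$ denote the value at action $1$ minus the value at action $0$ of $u^t,m^t,\hat u^t$, respectively. The *estimated regrets* against actions $1$ and $0$ are

$$S_t=\sum_{s\le t}(1-p^s)\hat d^s,\qquad S'_t=-\sum_{s\le t}p^s\hat d^s .$$

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

## IV. THE ALGORITHMS AND THE HARD GAME

A *regularizer* is a $C^3$ function $\psi$ on $(0,1)$ that is symmetric about $1/2$, with $\psi''>0$ and $|\psi'|\to\infty$ at both ends. Put $\sigma=(\psi')^{-1}$. The log barrier is $\psi_{\rm lb}(q)=-\ln q-\ln(1-q)$. We say that $\psi$ *contains a log barrier* if $\psi-\psi_{\rm lb}$ is convex.

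The *swap rule* runs one copy of OFTRL per action and plays the stationary distribution of the resulting Markov chain. With $p^0=1/2$, it reads

$$\begin{gathered}p^t=\frac{\alpha^t}{\alpha^t+\beta^t},\\ \alpha^t=\sigma\big(\eta S_{t-1}+\eta(1-p^{t-1})\mu^t\big),\qquad \beta^t=\sigma\big(\eta S'_{t-1}-\eta p^{t-1}\mu^t\big).\end{gathered}\tag{2}$$

With $\psi_{\rm lb}$ and the last observed reward, this is OFTRL-LogBar-Bandit. (We read Eq. (3) of [1] as defining the stationary distribution, as its text and proofs do.) The *direct rule* runs a single copy, in the manner of [3]:

$$p^t=\sigma\big(\eta(S_{t-1}-S'_{t-1}+\mu^t)\big).\tag{3}$$

The hard game has parameters $\theta,\delta\in(0,1/2]$ and $\gamma\in(0,1]$.

Table I: Rewards in the hard game.

| Agent | Reward of action $1$ | Reward of action $0$ |
|---|---|---|
| 1 | $\gamma a_2$ | $\gamma/2$ |
| 2 | $\gamma(1/2+\theta)$ | $\gamma a_1$ |
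| 3 | $a_1/2$ | $a_1/2+\delta$ |

Agents 1 and 2 play a rescaled variant of matching pennies and are unaffected by agent 3. Let $x^t$ and $y^t$ be their probabilities of action $1$. Conditionally on their entire play, agent 3 faces the fixed sequence

$$u^t(1)=z^t,\qquad u^t(0)=z^t+\delta,\tag{4}$$

with $z^t=x^t/2$. On any sequence of the form (4), let

$$K=\mathbf E\,P(1)=\mathbf E\sum_{t\le T}p^t .$$

The swap regret and the external regret on that sequence both equal $\delta K$.

## V. ANALYTICAL RESULTS

For $\rho\in(0,1]$ and an integer $L\ge1$, call $z^1,\dots,z^T\in[0,1/2]$ *$(\rho,L)$-oscillating* if

$$\sum_{t\in J}|z^t-c|\ge\rho L$$

for every real $c$ and every interval $J$ of $L$ rounds. Asymptotic statements hold for all sufficiently large $T$. Their constants, and the threshold on $T$, depend only on $\psi$ and $k$.

### A. Regret Bounds

The first lemma shows that self-play produces an oscillating sequence.

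**Lemma V.1.** *For each $\psi$ there is $\theta>0$ with the following property. Let $\omega=\theta^4/\sqrt T$, $\eta\ge\omega$ and $\gamma=\omega/\eta$. Let agents 1 and 2 both use (2), or both use (3), with stale predictors. Then, for a deterministic $L=\Theta(\sqrt T)$, the sequence $x^t/2$ is $(\theta/4,L)$-oscillating with probability at least $1/2$.*

*Proof Sketch.* Each agent has a potential that changes by $O(\omega^2)$ per round. Together with one martingale, these potentials keep $(x^t,y^t)$ near a circle of radius $\theta$. The pair turns through an angle of order $\omega$ per round. The full proof is in Appendix B. $\square$

The second lemma is the central one. It makes no assumption about how the agent chooses its probabilities.

**Lemma V.2.** *Let $z$ be $(\rho,L)$-oscillating, and put*

$$K_0=\frac{\rho T}{20kL},\qquad \delta=\frac{\rho}{24\sqrt{K_0}}.$$

*Assume $K_0\ge1$. Suppose that an agent faces (4), chooses $p^t\in(0,1)$ by any rule, and forms (1) with a $k$-stale predictor. Then $K\ge K_0-1$ or $\mathbf E\,S_T^+\ge\delta T$.*

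*Proof Sketch.* There are two steps, detailed in Appendix C.

1) If $K<K_0-1$, the predictor cannot follow the oscillation, so its expected total error is $\Omega(\rho T)$.
2) This error controls the covariance of the noise in $S_t$ with a martingale of size $O(\sqrt{K_0})$. The noise therefore has size $\Omega(\rho T/\sqrt{K_0})$, which exceeds the true cumulative gap $\delta T$. $\square$

A log barrier does not allow a large estimated regret against an action that is rarely played. The next lemma is proved in Appendix D.

**Lemma V.3.** *Let $\psi$ contain a log barrier and let $\eta\le1/16$. Under (2), every stopping time $\tau\le T$ satisfies $\mathbf E\,S_\tau^+\le12K$. Under (3), $\mathbf E\,S_T^+\le15K$.*

**Theorem V.4.** *Fix a regularizer, a $k$-stale predictor, and one of the rules (2) and (3). For every $\eta>0$ there is a game with three agents and two actions each in which, under self-play, agent 3 satisfies*

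$$R_3^{\rm swa}(T)+\frac{\mathbf E\,S_T^+}{\sqrt T}=\Omega(T^{1/4}).\tag{5}$$

*If $\psi$ contains a log barrier and $\eta\le1/16$, then $R_3^{\rm swa}(T)=\Omega(T^{1/4})$.*

*Proof.* First let $\eta\le T^{-1/4}$. Use the game in which action $0$ always pays $1$ and action $1$ always pays $0$. By continuity, there is $r>0$ such that $p^t\in[1/4,3/4]$ whenever $\eta$, $\eta|S_{t-1}|$ and $\eta|S'_{t-1}|$ are at most $r$. In such a round $|\hat d^t|\le5$. The condition therefore holds for the first $\min\{T,\lfloor r/(5\eta)\rfloor\}$ rounds, and

$$R_3^{\rm swa}(T)=\Omega(\min\{T,1/\eta\}).\tag{6}$$

This proves both claims for such $\eta$.

Now let $\eta>T^{-1/4}$. Use Table I with $\theta,\gamma$ from Lemma V.1, and with $\delta$ from Lemma V.2 for $\rho=\theta/4$. Then $K_0=\Theta(\sqrt T)$ and $\delta=\Theta(T^{-1/4})$.

Condition on a play of agents 1 and 2 for which $z$ is oscillating. Lemma V.2 gives $\delta K=\Omega(T^{1/4})$ or $\mathbf E\,S_T^+\ge\delta T=\Omega(T^{3/4})$. Under the assumptions of Lemma V.3, the second case also gives $\delta K\ge\delta^2T/15=\Omega(\sqrt T)$.

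Such plays have probability at least $1/2$. On all other plays, $\delta K$ and $S_T^+$ are nonnegative. Averaging proves both claims. $\square$

Statement (5) also covers the Shannon and Tsallis entropies. In the hard game, such an algorithm can have regret $o(T^{1/4})$ only if $\mathbf E\,S_T^+=\Omega(T^{3/4})$, that is, only if it performs poorly on its own estimates.

For the log barrier itself, a large learning rate keeps the dominated action in use even when its gap is much larger than $T^{-1/4}$.

**Lemma V.5.** *Let $z$ be $(\rho,L)$-oscillating, and let $T\ge2$ and $\eta\le1/16$. Put $\Lambda=\ln(1+T^2)$ and $\delta=\rho^2\eta/(48\Lambda)$. An agent that faces (4) and uses (2) with $\psi_{\rm lb}$ and a $k$-stale predictor has*

$$1+K\ \ge\ \frac{\rho^4\,T}{1152\,\Lambda\,(8kL+5+288\Lambda/\eta)}.$$

*Proof Sketch.* Put $X=-\eta S$. While the predictions are wrong and $\beta^t$ is bounded below, a large $X$ has variance of order $\eta^2X$ per round. Its drift is at most $\eta\delta$. A test function with second derivative about $1/X$ shows that this cannot continue for long. The predictions must therefore be accurate on average, which requires many plays. The full proof is in Appendix E. $\square$

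**Theorem V.6.** *For every $\eta\le1/16$ there is a game with three agents and two actions each in which self-play of OFTRL-LogBar-Bandit gives*

$$R_3^{\rm swa}(T)=\Omega\Big(\min\Big\{T,\frac1\eta\Big\}+T^{1/4}+\frac{\eta\sqrt T}{\ln^2T}\Big).$$

*The same holds with any $k$-stale predictor.*

*Proof.* It suffices to find a game for the largest of the three terms. For $\eta\le T^{-1/4}$ this is the first term, and (6) applies.

For $\eta>T^{-1/4}$, the first term is below the second, and Theorem V.4 gives the second. For the third, use Table I with $\theta,\gamma$ from Lemma V.1 and $\delta$ from Lemma V.5. Here $L=\Theta(\sqrt T)$ and $\Lambda/\eta=O(\sqrt T)$. Hence $K=\Omega(\sqrt T/\ln T)$ on every oscillating sequence. Multiply by $\delta=\Theta(\eta/\ln T)$ and average as before. $\square$

Let $\mathcal R(T,\eta)$ be the supremum of $\max_nR_n^{\rm swa}(T)$ for OFTRL-LogBar-Bandit over all games with three agents and two actions each. Corollary V.3 of [1] gives $\mathcal R(T,\eta)=O(T^{1/4}\ln^{3/4}T)$ for a suitable $\eta=\Theta((\ln T/T)^{1/4})$. Combining this with Theorem V.6 yields the following.

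**Corollary V.7.** *We have*

$$\inf_{0<\eta\le1/16}\mathcal R(T,\eta)=\tilde\Theta(T^{1/4}).$$

*Within this range, $\mathcal R(T,\eta)=\tilde O(T^{1/4})$ requires $\eta=\tilde\Theta(T^{-1/4})$, and every constant $\eta$ gives $\mathcal R(T,\eta)=\tilde\Omega(\sqrt T)$.*

### B. Scope of the Bounds

The hard game depends on $T$ and $\eta$ through $\gamma$ and $\delta$. The results are worst-case bounds for a family of algorithms, and are not minimax bounds for the model. They do not cover predictors that move every coordinate with each new observation, as in [10].

Lemmas V.2 and V.3 also give a single-agent separation. Take $L=2\lceil\sqrt T\rceil$ and $z^t=\frac14(1+\cos(2\pi t/L))$. Pairing $t$ with $t+L/2$ and using $|\cos|\ge\cos^2$ shows that $z$ is $(1/8,L)$-oscillating. The sequence (4) then satisfies

$$\sum_{t=2}^T\|u^t-u^{t-1}\|_\infty^2\le1 .$$

Yet both log-barrier rules have regret $\Omega(T^{1/4})$ on this one sequence, for every $\eta\le1/16$. Neither rule can therefore satisfy a second-order path-length bound of the kind proved in [11].

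## VI. CONCLUSION

The exponent $1/4$ is the true worst-case exponent of OFTRL-LogBar-Bandit. It cannot be lowered by retuning within the admissible range, by adding a smooth symmetric convex term to the regularizer, or by extrapolating each action's own observations.

For $\eta\gg T^{-1/4}$, a gap remains between our lower bound $\tilde\Omega(\eta\sqrt T)$ and the upper bound $\tilde O(\eta^3T)$ of [1]. In particular, we do not know whether a small constant learning rate can give linear regret in self-play.

## REFERENCES

[1] Z. Huang and J. Pan, "Faster Convergence for Unknown-Game Bandits," in *Proc. IEEE INFOCOM*, 2025.

[2] I. Anagnostides, G. Farina, C. Kroer, C.-W. Lee, H. Luo, and T. Sandholm, "Uncoupled Learning Dynamics with $O(\log T)$ Swap Regret in Multiplayer Games," in *Proc. NeurIPS*, 2022.

[3] C.-Y. Wei and H. Luo, "More Adaptive Algorithms for Adversarial Bandits," in *Proc. COLT*, 2018.

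[4] A. Blum and Y. Mansour, "From External to Internal Regret," *JMLR*, vol. 8, 2007.

[5] V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire, "Fast Convergence of Regularized Learning in Games," in *Proc. NeurIPS*, 2015.

[6] X. Chen and B. Peng, "Hedging in Games: Faster Convergence of External and Swap Regrets," in *Proc. NeurIPS*, 2020.

[7] C. Daskalakis, M. Fishelson, and N. Golowich, "Near-Optimal No-Regret Learning in General Games," in *Proc. NeurIPS*, 2021.

[8] J. Ha, "A Logarithmic Regret Bound for Optimistic Hedge in General-Sum Games," arXiv:2609.19677, 2026.

[9] A. Soleymani and G. Piliouras, "Multiplicative Optimism for Constant Regret in Games," arXiv:2609.21976, 2026.

[10] S. Bubeck, Y. Li, H. Luo, and C.-Y. Wei, "Improved Path-Length Regret Bounds for Bandits," in *Proc. COLT*, 2019.

[11] M. Zhang, "Toward Optimal Second-Order Path-Length Guarantee for Adversarial Multi-Armed Bandits," arXiv:2608.15996, 2026.

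[12] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras, "Cycles in Adversarial Regularized Learning," in *Proc. SODA*, 2018.

[13] Y. Dagan, N. Eisen, L. Erez, and T. Koren, "Optimistic Hedge in General-Sum Games: Fundamental Limits and Regret Bounds via Temporal Approximation," arXiv:2611.07078, 2026.

## APPENDIX

### A. Useful Facts

Write $\mathbf E_t$ for expectation given the history before round $t$. We use Kolmogorov's inequality: a martingale $M$ with $M_0=0$ satisfies $\Pr(\max_{t\le T}|M_t|\ge b)\le\mathbf E M_T^2/b^2$.

*a) The estimator.* Put $e^t(a)=u^t(a)-m^t(a)$ and $\bar e^t=(1-p^t)e^t(1)+p^te^t(0)$. These quantities and $\mu^t$ lie in $[-1,1]$. By (1),

$$\hat d^t=\mu^t+\frac{a^te^t(1)}{p^t}-\frac{(1-a^t)e^t(0)}{1-p^t}=d^t+\frac{(a^t-p^t)\,\bar e^t}{p^t(1-p^t)}.\tag{7}$$

Consequently,

$$\mathbf E_t\hat d^t=d^t,\qquad \mathbf E_t(\hat d^t-d^t)^2=\frac{(\bar e^t)^2}{p^t(1-p^t)},\qquad \mathbf E_t|\hat d^t|\le3.\tag{8}$$

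*b) The log barrier.* If $\psi$ contains a log barrier, then

$$1/\sigma(r)\le2+r^-\quad\text{for all real } r.\tag{9}$$

For $r\ge0$ this holds because $\sigma(r)\ge1/2$. For $r<0$, let $q=\sigma(r)<1/2$. The function $\psi-\psi_{\rm lb}$ is convex and symmetric, so it is nonincreasing at $q$. Thus

$$r=\psi'(q)\le\frac1{1-q}-\frac1q\le2-\frac1q .$$

For $\psi=\psi_{\rm lb}$ and any $r$, the number $q=\sigma(r)$ satisfies $r=\frac1{1-q}-\frac1q$. Hence in this case

$$1/\sigma(r)\ge1-r.\tag{10}$$

*c) Staleness.* Let $z$ in (4) be $(\rho,L)$-oscillating. On an interval of $L$ rounds, compare $m^t(1)$ with its first value there. This shows that the sum of $|e^t(1)|$ over the interval is at least $\rho L$ minus $L$ times the variation of $m^t(1)$ within it. Summing over $\lfloor\tau/L\rfloor$ disjoint intervals gives, on every sample path and for every $\tau\le T$,

$$\sum_{t\le\tau}|e^t(1)|\ge\rho(\tau-L)-kL(1+P(1))\ge\rho\tau-2kL(1+P(1)).\tag{11}$$

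### B. Proof of Lemma V.1

In this proof, $O(\cdot)$ hides constants that depend on $\psi$ but not on $\theta$, $T$ or $\eta$. We take $\theta$ sufficiently small.

For each of the two agents, define

$$D_t=\eta\sum_{s\le t}\hat d^s,\qquad v_t=\eta\sum_{s\le t}\big(\tfrac12-p^s\big)\hat d^s.$$

Then $\eta S_t=v_t+D_t/2$ and $\eta S'_t=v_t-D_t/2$. Let $\varphi(r)=\int_0^r\sigma$, and put

$$\Phi(v,D)=\begin{cases}\varphi(v+D/2)+\varphi(v-D/2)&\text{under (2)},\\ v+\varphi(D)-D/2&\text{under (3)}.\end{cases}$$

This function is $C^3$. At the origin, $\Phi=0$, $\partial_v\Phi=1$, $\partial_D\Phi=0$ and $\kappa:=\partial_D^2\Phi>0$.

Rewards and predictions lie in $[0,\gamma]$, so $\eta|\mu^t|\le\omega$. Near the origin, both rules therefore give

$$p^t=\frac12+\frac{\partial_D\Phi}{\partial_v\Phi}(v_{t-1},D_{t-1})+O(\omega).\tag{12}$$

Let $\tau$ be the first time at which $|D_t|>3\theta/\kappa$ or $|v_t|>\theta$ for one of the two agents. Set $\tau=T$ if there is no such time. For $t\le\tau$, (12) gives $p^t\in[1/4,3/4]$, and (7) gives $|\eta\hat d^t|\le5\omega$. In particular, $D_t,v_t=O(\theta)$ for all $t\le\tau$.

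*a) Step 1: The potential is nearly conserved.* For $t\le\tau$, Taylor's theorem and (12) give

$$\Phi(v_t,D_t)-\Phi(v_{t-1},D_{t-1})=\eta\hat d^t\Big[\big(\tfrac12-p^t\big)\partial_v\Phi+\partial_D\Phi\Big]+O(\omega^2)=O(\omega^2).$$

Hence $\Phi(v_t,D_t)=O(\omega^2T)=O(\theta^8)$. Expanding $\Phi$ at the origin to first order gives $v_t=O(\theta^2)$. Expanding it to second order, and using (12) again, gives

$$v_t=-\tfrac\kappa2D_t^2+O(\theta^3),\qquad p^t=\tfrac12+\kappa D_{t-1}+O(\theta^2).\tag{13}$$

*b) Step 2: The play stays near a circle.* By Table I, $\eta d_1^t=\omega(y^t-\frac12)$ and $\eta d_2^t=-\omega(x^t-\frac12-\theta)$. The following three processes are therefore martingales:

$$D_{1,t}-\omega\sum_{s\le t}\big(y^s-\tfrac12\big),\qquad D_{2,t}+\omega\sum_{s\le t}\big(x^s-\tfrac12-\theta\big),\qquad v_{1,t}+v_{2,t}+\theta D_{1,t}.$$

Stopped at $\tau$, they have increments of size at most $6\omega$. By Kolmogorov's inequality, each leaves $[-\theta^3,\theta^3]$ with probability at most $36\theta^2$. With probability at least $1/2$, none does. We work on this event from now on.

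Define the complex number $w_t=(\kappa D_{1,t}-\theta)+i\kappa D_{2,t}$. By (13), for $t\le\tau$,

$$|w_t|^2=\theta^2-2\kappa\,(v_{1,t}+v_{2,t}+\theta D_{1,t})+O(\theta^3)=\theta^2+O(\theta^3).\tag{14}$$

So both agents have $\kappa|D_\tau|\le2\theta+O(\theta^2)<3\theta$ and $|v_\tau|=O(\theta^2)<\theta$. The stopping condition is never met, and (13) and (14) hold up to time $T$.

*c) Step 3: The play rotates.* Let $\nu=\kappa\omega$ and $L=\lceil2\pi/\nu\rceil$. By (13),

$$x^t-\tfrac12-\theta=\operatorname{Re}w_{t-1}+O(\theta^2),\qquad y^t-\tfrac12=\operatorname{Im}w_{t-1}+O(\theta^2).$$

Fix $s\ge0$ with $s+L\le T$. For $0\le j\le L$, the bounds on the first two martingales give

$$w_{s+j}=w_s-i\nu\sum_{l<j}w_{s+l}+O(\theta^2).$$

Since $\nu L=O(1)$, the discrete Gronwall inequality yields

$$w_{s+j}=(1-i\nu)^jw_s+O(\theta^2)=e^{-i\nu j}w_s+O(\theta^2).$$

By (14), there is a phase $\phi$ such that

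$$x^{s+j+1}=\tfrac12+\theta+\theta\cos(\nu j+\phi)+O(\theta^2),\qquad 0\le j<L.$$

For every real $c$, the function $|\cos(\cdot)-c|$ is $1$-Lipschitz and has mean at least $2/\pi$ over a period. The average distance of $x^t$ from any constant on this interval is therefore at least $\theta(2/\pi-O(\nu))-O(\theta^2)\ge\theta/2$. Thus $x^t/2$ is $(\theta/4,L)$-oscillating. With $\theta$ now fixed, $L=\Theta(\sqrt T)$. $\square$

### C. Proof of Lemma V.2

Assume $1+K\le K_0$. Define the martingales

$$H_t=\sum_{s\le t}(1-p^s)(\hat d^s-d^s),\qquad M_t=\sum_{s\le t}\operatorname{sgn}(e^s(1))\,(a^s-p^s).$$

The first is integrable by (8), and the second is bounded. Since $d^s=-\delta$, we have $S_T\ge H_T-\delta T$.

*a) Step 1: Stop the martingale $M$.* Let $\tau$ be the first $t$ with $|M_t|\ge2\sqrt{K_0}$, or $T$ if there is none. We have $\mathbf EM_T^2\le K\le K_0$, so Kolmogorov's inequality gives $\mathbf E\tau\ge3T/4$. Also,

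$$|M_\tau|\le2\sqrt{K_0}+1\le3\sqrt{K_0}.$$

*b) Step 2: Compute the covariance.* By (7), $H_t-H_{t-1}=(a^t-p^t)\bar e^t/p^t$. Hence

$$\begin{aligned}\mathbf E_t\big[(H_t-H_{t-1})(M_t-M_{t-1})\big]&=(1-p^t)\,\bar e^t\operatorname{sgn}(e^t(1))\\&\ge(1-p^t)^2|e^t(1)|-p^t\ \ge\ |e^t(1)|-3p^t.\end{aligned}$$

Summing over $t\le\tau$ and applying (11) gives

$$\mathbf E[H_\tau M_\tau]\ge\rho\,\mathbf E\tau-2kL(1+K)-3K\ge\tfrac34\rho T-5kLK_0=\tfrac12\rho T.$$

It follows that $\mathbf E|H_T|\ge\mathbf E|H_\tau|\ge\rho T/(6\sqrt{K_0})=4\delta T$. Since $\mathbf EH_T=0$, we get $\mathbf EH_T^+\ge2\delta T$. Therefore $\mathbf ES_T^+\ge\delta T$. $\square$

### D. Proof of Lemma V.3

Put $G=S$ under (2) and $G=S-S'$ under (3). In both cases, $\mathbf E_t|G_t-G_{t-1}|\le3$ by (8).

Under (2), we have $(1-p^t)/p^t=\beta^t/\alpha^t\le1/\alpha^t$. So (7) and (9) give

$$|G_t-G_{t-1}|\le1+1/\alpha^t\le4+\eta G_{t-1}^-.\tag{15}$$

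Under (3), the same final bound holds whenever $G_{t-1}\le-5$. Indeed, $p^t\le1/2$ in that case, so $|\hat d^t|\le1+1/p^t$ and (9) applies.

There are now two cases.

- If $G_{t-1}\le-5$, these bounds and $\eta\le1/16$ give $G_t\le0$. So $G^+$ does not increase.
- If $G_{t-1}>-5$, then (9) shows that $\alpha^t\ge1/3$ under (2), and $p^t\ge1/3$ under (3). Under either rule $p^t\ge1/4$. The expected increase of $G^+$ is at most $3\le12p^t$.

Summing over $t\le\tau$ gives $\mathbf EG_\tau^+\le12K$, which is the claim for (2). For (3), use $S_T^+\le G_T^++|S'_T|$ and $\mathbf E|S'_T|\le3K$. $\square$

### E. Proof of Lemma V.5

Put $X_t=-\eta S_t$ and $Y_t=\eta S'_t$. Let $\tau$ be the first $t$ with $Y_t<-1$, or $T$ if there is none. For $t\le\tau$, (9) gives $\beta^t\ge1/4$, and hence $p^t\le4/5$.

*a) Step 1: Bound $\mathbf E\tau$ from below.* Let $t\le\tau$ and $\xi=Y_t-Y_{t-1}=-\eta p^t\hat d^t$. By (7) and (8),

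$$|\xi|\le5\eta\le1,\qquad \mathbf E_t\xi=\eta\delta p^t,\qquad \mathbf E_t\xi^2\le6\eta^2p^t.$$

Put $\lambda=\delta/(6\eta)\le1$. Since $e^{-r}\le1-r+r^2$ for $|r|\le1$, we get $\mathbf E_te^{-\lambda\xi}\le1$. Thus $\mathbf Ee^{-\lambda Y_\tau}\le1$, and

$$\Pr(Y_\tau<-1)\le e^{-\lambda}\le1-\lambda/2 .$$

On the complementary event $\tau=T$. Therefore

$$\mathbf E\tau\ge\frac{\lambda T}2=\frac{\rho^2T}{576\Lambda}.\tag{16}$$

*b) Step 2: Bound the prediction error from above.* Define a convex function $f$ by $f(0)=0$ and

$$f'(r)=\ln\big(1+\min\{r^+,T^2\}\big)-\Lambda .$$

Then $-\Lambda\le f'\le0$ and $f(r)\le\Lambda r^-$. Also $f''(r)=1/(1+r)$ on $(0,T^2)$. Let

$$B_t=f(X_t)-f(X_{t-1})-f'(X_{t-1})(X_t-X_{t-1})\ \ge0 .$$

We have $\mathbf E_t(X_t-X_{t-1})\in[0,\eta\delta]$. Telescoping and applying Lemma V.3 give

$$\mathbf E\sum_{t\le\tau}B_t\le\Lambda\,\mathbf EX_\tau^-+\Lambda\eta\delta\,\mathbf E\tau\le\Lambda\eta\,(12K+\delta\,\mathbf E\tau).\tag{17}$$

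Consider a round $t\le\tau$ with $1\le X_{t-1}\le T^2/2$. By (15),

$$|X_t-X_{t-1}|\le\eta(4+X_{t-1})\le\tfrac5{16}X_{t-1}.$$

So $f''\ge1/(3X_{t-1})$ between $X_{t-1}$ and $X_t$. By (10), $1/\alpha^t\ge1+X_{t-1}-\eta\ge X_{t-1}$. Using the variance in (8), we obtain

$$\mathbf E_tB_t\ge\frac{\mathbf E_t(X_t-X_{t-1})^2}{6X_{t-1}}\ge\frac{\eta^2(\bar e^t)^2}{6X_{t-1}}\cdot\frac{\beta^t}{\alpha^t}\ge\frac{\eta^2(\bar e^t)^2}{24}.$$

The remaining rounds are few.

- If $X_{t-1}<1$, then $\alpha^t\ge1/4$ by (9), so $p^t\ge1/5$. The expected number of these rounds is at most $5K$.
- By (8), $\mathbf E|X_{t-1}|\le3\eta T$. By Markov's inequality, the expected number of rounds with $X_{t-1}>T^2/2$ is at most $6\eta\le1$.

Combining these counts with (17), $|\bar e^t|\le1$ and $24\Lambda\delta/\eta=\rho^2/2$ gives

$$\mathbf E\sum_{t\le\tau}(\bar e^t)^2\le(1+K)\Big(5+\frac{288\Lambda}\eta\Big)+\frac{\rho^2}2\,\mathbf E\tau.\tag{18}$$

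*c) Step 3: Bound the prediction error from below.* We have

$$|e^t(1)|-2p^t\le|\bar e^t|\le\frac\rho2+\frac{(\bar e^t)^2}{2\rho}.$$

Sum over $t\le\tau$, take expectations, apply (11), and multiply by $2\rho$. Since $\rho\le1$, this gives

$$\rho^2\,\mathbf E\tau\le\mathbf E\sum_{t\le\tau}(\bar e^t)^2+8kL(1+K).$$

Together with (18),

$$\frac{\rho^2}2\,\mathbf E\tau\le(1+K)\Big(8kL+5+\frac{288\Lambda}\eta\Big).$$

Substituting (16) proves the lemma. $\square$
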